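# The Exact Exponent of Temporal Causality

Claude

*Autonomous unpublished manuscript*

**Abstract**—A temporal cause explains an effect on a computation of a reactive system by a property of the inputs. Carelli, Finkbeiner, and Siber bounded the size of cause automata for the worst effect in each class of the temporal hierarchy. We determine the growth rate for each individual effect. To every ω-regular effect $E$ we assign a computable integer $\gamma(E)$, defined by a simple pattern of loops. For fixed nonempty $E$ and the subset similarity relation, the smallest Büchi automaton for the cause in an $m$-state system has $m^{(\gamma(E)+o(1))m}$ states in the worst case, up to a factor linear in the length of the observed lasso. Here systems may be nondeterministic, may block, and may have any number of inputs. The exponent is zero exactly for recurrence properties, and it takes every positive value already on persistence properties. The same argument gives the exact exponent of complementation, over unrestricted alphabets, for every fixed ω-regular acceptance condition. For Emerson–Lei conditions with a fixed number $c\ge1$ of colors, the largest exponent is $\binom{c}{\lfloor c/2\rfloor}$.

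**Index Terms**—Automata, complementation, counterfactual reasoning, Ramsey theory, state complexity

## I. Introduction

Temporal causality explains an observed behavior of a reactive system, the effect, by a property of its inputs, the cause [7], [10]. Consider an arbiter that serves $k$ clients. On one computation we may ask why the property
$$\mathit{Fair}_k=\bigwedge_{i=1}^k(\Box\Diamond\,\mathit{req}_i\rightarrow\Box\Diamond\,\mathit{gnt}_i)$$
holds, and on another why it fails. In both cases the answer is an ω-regular set of input sequences, which can be synthesized as a Büchi automaton [10]. How large must this automaton be?

Carelli, Finkbeiner, and Siber [6] study this question along the hierarchy of Manna and Pnueli [15]. For a fixed effect and a system with $m$ states, they obtain $2^{O(m)}$ states for safety, guarantee, and recurrence effects. For persistence and reactivity effects the worst case is $2^{\Theta(m\log m)}$. They point out that $m$ is the dominant parameter in applications.

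The second bound hides a constant in the exponent, and this constant depends on the effect. We show that explaining $\mathit{Fair}_k$ costs $m^{(k+o(1))m}$ states in the worst case, whereas explaining its negation costs only $m^{(1+o(1))m}$. More generally, we determine the constant for every ω-regular effect.

### A. The Exponent of an Effect

The answer is a pattern of loops that we call a *flower*. Each petal of a flower contains a smaller waiting loop. Repeating one petal forever violates the effect. Waiting forever inside a petal satisfies it, and so does changing petals infinitely often. Let $\gamma=\gamma(E)$ be the largest number of petals in a flower for $E$. For $\gamma\geq1$, Theorem 1 places the worst-case size of the cause between
$$2^{-O(m)}\,(m/\log m)^{\gamma m}\qquad\text{and}\qquad 2^{O(m)}\,m^{\gamma m}.$$
The upper bound also holds for $\gamma=0$, and each of the two bounds is attained by some effect. Table I lists examples.

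As in the complexity analysis of [6], we use the subset similarity relation and lasso-shaped traces, whose length contributes a linear factor. The effect is fixed, and the hidden constants depend on it. The lower bound uses nondeterministic systems whose number of inputs grows with $m$. These systems can block only if the effect mentions inputs.

**Table I.** Exponents of some effects and acceptance conditions.

| | $\gamma$ | Reference |
|---|---|---|
| **Causes of an effect** | | |
| Any recurrence property | $0$ | Prop. 1 |
| $\neg\mathit{Fair}_k$ | $1$ | Ex. 1 |
| $\mathit{Fair}_k$ | $k$ | Ex. 1 |
| Persistence properties | every value | Prop. 1 |
| **Complementation** | | |
| Büchi, parity, Streett | at most $1$ | Cor. 1 |
| Rabin with $k$ pairs | $k$ | Cor. 1 |
| Worst Emerson–Lei condition with $c$ colors | $\binom{c}{\lfloor c/2\rfloor}$ | Cor. 1 |

### B. Complexity of Complementation

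The analysis in [6] views a cause as a *universal preimage* of the effect. The complement of an automaton is also a universal preimage, namely of its negated acceptance condition. Bounds for complementation have so far been proved for one family of conditions at a time [4], [5], [12], [16], [20]–[22]. Theorem 2 gives the exact exponent for every fixed ω-regular condition, in the worst case over all input alphabets.

The main work is the upper bound. The usual construction stores several ranks for each state. We must show that the absence of large flowers always leaves only $\gamma$ ranks' worth of information. We first reduce the problem to counting maximal graphs without bad cycles. We then embed all these graphs into a single graph defined by order comparisons, in which too many distinct neighborhoods produce a flower.

### C. Outline

Sections II and III fix notation and recall temporal causality. Section IV defines the exponent and states the main results. Section V proves the lower and upper bounds. Sections VI and VII discuss related work and conclude.

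## II. Preliminaries

### A. Words and Properties

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. Positions in infinite words start at $0$. A *lasso* is a word $\pi=uv^\omega$, and $|\pi|=|u|+|v|$. A language of infinite words is a *recurrence property* if, for some set $\Phi$ of finite words, it consists of the words with infinitely many prefixes in $\Phi$. Complements of recurrence properties are *persistence properties*.

### B. Automata and Systems

NBW stands for nondeterministic Büchi word automaton. A *Muller automaton* is a nondeterministic automaton with an arbitrary acceptance condition on the set of transitions taken infinitely often. This includes Büchi, parity, Rabin, and Streett automata. Size always means number of states.

We use the system model of [6]. A *system* $\mathcal T=(V,v_0,AP,\delta,l)$ has a finite state set $V$, an initial state $v_0$, and propositions $AP$ partitioned into inputs $I$ and outputs $O$. Its transition function is $\delta:V\times2^I\to2^V$, and its labeling is $l:V\to2^O$. A *trace* is a sequence of letters $A_t\cup l(v_{t+1})$ with $A_t\subseteq I$ and $v_{t+1}\in\delta(v_t,A_t)$ for all $t\ge 0$. The system *can block* if some $\delta(v,A)$ is empty.

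An *effect* is an ω-regular language $E\subseteq\Gamma^\omega$, where $\Gamma=2^{I_E\cup O_E}$. It applies to every system with $I\supseteq I_E$ and $O\supseteq O_E$. A trace satisfies $E$ if its projection to $I_E\cup O_E$ lies in $E$. The *output* of a letter of $\Gamma$ is its intersection with $O_E$. When we discuss acceptance conditions, $\Gamma$ is an arbitrary finite alphabet and all letters are regarded as having the same output.

### C. Classes of Words

Fix an NBW $B$ for the complement of $E$, with acceptance on transitions. Let $Q$ be its state set and $d=|Q|\geq1$. The *class* $[w]$ of a word $w\in\Gamma^+$ records:

- the output of the last letter of $w$;
- the pairs $(p,q)$ such that $B$ has a run from $p$ to $q$ on $w$;
- the pairs for which such a run can take an accepting transition.

The classes form a finite semigroup $S$ with $[w][w']=[ww']$. Whether an infinite product $w_0w_1\cdots$ of nonempty words lies in $E$ depends only on the classes of the factors [3]. For $r,g\in S$, let $rg^\omega$ be the set of these products with $[w_0]=r$ and $[w_j]=g$ for all $j\geq1$. This set is either contained in $E$ or disjoint from it.

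All constants below, including those in $O$-notation, depend only on $E$ and the fixed automaton $B$.

## III. Temporal Causality

Counterfactual traces are compared by the inputs they change. The *subset similarity relation* is defined by
$$\sigma\le_\pi\rho\quad\text{iff}\quad(\sigma_t\triangle\pi_t)\cap I\subseteq(\rho_t\triangle\pi_t)\cap I\ \text{ for all }t.$$
It is the only similarity relation we consider. We take the order-theoretic characterization of causes as our definition.

**Definition 1** ([10], see also [6, Lemma 1]). For a trace $\pi$ of $\mathcal T$, let
$$C=\{\rho\in(2^I)^\omega\mid\text{every trace }\sigma\text{ of }\mathcal T\text{ with }\sigma\le_\pi\rho\text{ satisfies }E\}.$$
If $C$ is nonempty, it is the *cause* of $E$ on $\pi$ in $\mathcal T$. Otherwise there is no cause.

The next definition is a finite-state instance of the universal preimage of [6].

**Definition 2.** A *transducer* $\mathcal A$ is a nondeterministic automaton over a finite alphabet $\Sigma$, without an acceptance condition, whose transitions also carry *labels* from $\Gamma$. The labels of all transitions entering a given state must have the same output. The *universal preimage* of $E$ is
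$$\mathrm{Pre}(\mathcal A,E)=\{\lambda\in\Sigma^\omega\mid\text{every infinite run on }\lambda\text{ has its label sequence in }E\}.$$

**Lemma 1.** *Suppose that $\mathrm{Pre}(\mathcal A,E)$ has an NBW of size at most $N$ for every $m$-state transducer $\mathcal A$. Then every cause of $E$ on a lasso $\pi$ in an $m$-state system has an NBW of size at most $|\pi|N$.*

*Proof.* Let $\mathcal A$ have the states of the system and the alphabet $2^I\times2^I$. On the letter $(A_1,A_2)$ it chooses $A\subseteq I$ with $A\triangle A_1\subseteq A_2\triangle A_1$. It then moves from $v$ to some $v'\in\delta(v,A)$ with label $(A\cup l(v'))\cap(I_E\cup O_E)$. A sequence $\rho$ lies in the cause iff the word $(\pi_t\cap I,\rho_t)_{t\geq0}$ lies in $\mathrm{Pre}(\mathcal A,E)$. A product with the lasso supplies the first component. ∎

## IV. The Exponent of an Effect

This section defines the exponent, states the two main theorems, and computes the exponent in several cases. The theorems are proved in Section V.

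### A. Linguistic Formulation

**Definition 3.** Let $u_i,x_i,y_i,z_i\in\Gamma^+$ for $i\in[k]$. Put
$$U=\{u_1,\dots,u_k\},\qquad P_i=x_i\,y_i^*\,z_i,\qquad P=P_1\cup\dots\cup P_k.$$
These words form a *$k$-flower* for $E$, with *petals* $P_i$, if the following hold.

- **SYNC:** All $u_i$ have the same length, and the last letters of all $z_i$ have the same output.
- **STAY:** $u_iP_i^\omega\cap E=\emptyset$ for every $i$.
- **WAIT:** $UP^*x_iy_i^\omega\subseteq E$ for every $i$.
- **MIX:** $UP_{i_1}P_{i_2}\cdots\subseteq E$ for every sequence $i_1,i_2,\dots$ that is not eventually constant.

The *exponent* $\gamma(E)$ is the largest $k$ for which $E$ has a $k$-flower. It is $0$ if there is no flower.

**Example 1.** For $\mathit{Fair}_k$, let $x_i$ be the single letter $\{\mathit{req}_i\}\cup\{\mathit{gnt}_j\mid j\ne i\}$. Let each of $u_i,y_i,z_i$ be the single letter $\emptyset$. Staying in petal $i$ starves client $i$. Waiting stops all requests, and mixing grants every client infinitely often. So this is a $k$-flower. Among $k+1$ petals, two of the words $(x_iy_iz_i)^\omega$ would violate the same conjunct. Alternating between these two would violate it as well, contradicting MIX. Hence $\gamma(\mathit{Fair}_k)=k$.

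For $\neg\mathit{Fair}_k$, alternating between two fair loops gives a fair word, so there is no $2$-flower. There is a $1$-flower with $y_1=\{\mathit{req}_1\}$ and $u_1=x_1=z_1=\{\mathit{gnt}_1\}$. Hence $\gamma(\neg\mathit{Fair}_k)=1$.

**Theorem 1** (Size of Causes). *Fix an ω-regular effect $E$, let $\gamma=\gamma(E)$, and use the subset similarity relation.*

1. *Every cause of $E$ on a lasso $\pi$ in an $m$-state system has an NBW of size at most $|\pi|\cdot2^{O(m)}m^{\gamma m}$.*
2. *Let $\gamma\ge1$. For every sufficiently large $m$, there are a nondeterministic system with at most $m$ states and $O(m^2)$ inputs, and a lasso of constant length on which $E$ has a cause, such that every Muller automaton for this cause has size at least $2^{-O(m)}(m/\log m)^{\gamma m}$. If $I_E=\emptyset$, the system cannot block.*

### B. The Temporal Hierarchy

The largest class below reactivity that [6] shows to be closed under causal inference is recurrence. It turns out to be exactly the class with exponent zero. Above it, the hierarchy does not bound the exponent.

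**Proposition 1.**

1. *The exponent is computable, and $\gamma(E)\le d$.*
2. *$\gamma(E)=0$ iff $E$ is a recurrence property.*
3. *Every $k\geq1$ is the exponent of a persistence property.*

*Proof.* 1) By STAY, $B$ accepts $u_i(x_iz_i)^\omega$. So some state $q_i$ is reached on a word of $u_iP_i^*$ and has an accepting cycle on a word of $P_i^+$. If $q_i=q_j$ for $i\neq j$, alternating the two cycles contradicts MIX. Hence $k\le d$.

For given words, STAY, WAIT, and MIX are inclusions between ω-regular languages, and their truth depends only on the classes of the words. The $k$-tuples of classes with representatives of equal length can be computed by a reachability search in $S^k$. So finitely many tests determine $\gamma(E)$.

2) Suppose that $E$ is a recurrence property defined by $\Phi$ and has a flower. By WAIT, each word of $u_1P_1^*$ can be extended by a word of $P_1$ so that it gains a new prefix in $\Phi$. Repeating this gives a word in $u_1P_1^\omega\cap E$, contradicting STAY.

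Conversely, suppose that $E$ is not a recurrence property. By Landweber's theorem [14], a complete deterministic Muller automaton for $E$ has a reachable accepting loop contained in a rejecting loop. Let $u_1$ be a nonempty word leading to a state of the accepting loop. From that state, let $y_1$ traverse the whole accepting loop, and let $x_1=z_1$ traverse the whole rejecting loop. This is a $1$-flower.

3) Consider the persistence property
$$\Diamond\Box\bigwedge_{i\in[k]}\neg\mathit{req}_i\ \vee\ \bigvee_{i\ne j}(\Diamond\mathit{req}_i\wedge\Diamond\mathit{req}_j).$$
The letters $x_i=\{\mathit{req}_i\}$ and $u_i=y_i=z_i=\emptyset$ form a $k$-flower. The complement is recognized with $k$ states, all initial: state $i$ loops on $\emptyset$ and has an accepting loop on $\{\mathit{req}_i\}$. Now apply 1). ∎

### C. Acceptance Conditions

Let $W\subseteq\Gamma^\omega$ be ω-regular, with all letters having the same output. A *$W$-automaton* is a transducer that accepts a word if some run on it has its label sequence in $W$. The complement of its language is the universal preimage of $\overline W$.

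**Theorem 2** (Complementation). *Fix an ω-regular condition $W$, and let $\gamma=\gamma(\overline W)$.*

1. *Every $m$-state $W$-automaton has a complement NBW of size at most $2^{O(m)}m^{\gamma m}$.*
2. *Let $\gamma\geq1$. For every sufficiently large $m$, there is a $W$-automaton with at most $m$ states, over an alphabet depending on $m$, such that every Muller automaton for its complement has size at least $2^{-O(m)}(m/\log m)^{\gamma m}$.*

An Emerson–Lei condition with $c$ colors is given by a family $\mathcal W\subseteq2^{[c]}$. Labels are sets of colors, and a sequence lies in $W$ if the set of colors occurring infinitely often belongs to $\mathcal W$.

**Corollary 1.** *For a fixed Emerson–Lei condition $\mathcal W$, the exponent of complementation is the largest $k$ for which there are $C_1,\dots,C_k\in\mathcal W$ such that*

- *each $C_i$ has a subset outside $\mathcal W$, and*
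- *no union of two or more of the $C_i$ belongs to $\mathcal W$.*

*Its maximum over all conditions with $c\geq1$ colors is $\binom{c}{\lfloor c/2\rfloor}$.*

*Proof.* Given a flower for $\overline W$, let $C_i$ be the set of colors in $x_iy_iz_i$. STAY gives $C_i\in\mathcal W$. By WAIT, the colors of $y_i$ form a subset outside $\mathcal W$. MIX gives the condition on unions. Conversely, given the sets, take the letter $C_i$ for $u_i,x_i,z_i$, and take its subset outside $\mathcal W$ for $y_i$.

The sets $C_i$ form an antichain, so Sperner's theorem bounds their number. The family of all sets of size $\lceil c/2\rceil$ attains the bound. ∎

Büchi, parity, and Streett conditions are closed under union, so their exponent is at most $1$. Example 1 gives exponent $k$ for the Rabin condition with $k$ pairs.

The exponent can be much smaller than the number of such conditions needed to express $\mathcal W$. Let $c\geq2$, and let $\mathcal W$ contain all nonempty sets whose size is not $2$. It is not a union of fewer than $c$ union-closed families, because no such subfamily contains two singletons. Yet its exponent is $2$: if $k\geq2$, the $C_i$ must be distinct singletons whose union has size $2$.

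## V. Complexity

We prove both theorems by bounding the size of universal preimages.

### A. Lower Bounds

A flower allows a single state to hold $k$ independent pointers, one into each of $k$ chains of petals. An automaton for the universal preimage has to remember all the pointers.

**Lemma 2.** *Suppose that $E$ has a $k$-flower with $k\geq1$. For every sufficiently large $m$, there is a transducer $\mathcal A$ with at most $m$ states such that every Muller automaton for $\mathrm{Pre}(\mathcal A,E)$ has size at least $2^{-O(m)}(m/\log m)^{km}$.*

*Proof.* Replace $x_i$ by $x_iy_i$, and then replace $z_i$ by $z_i(x_iz_i)^{|y_i|-1}$. The words still form a flower. Now $x_i$ and $y_i$ end in the same letter, and $|y_i|$ divides the length of every word in $P_i$. Put $\ell=|u_1|$ and $L=\prod_i|y_i|$.

*The transducer.* Let $n,s\ge1$. For every $i\in[k]$ we build a chain with *junctions* $c_{i,0},\dots,c_{i,n}$, using fresh states for all paths.

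- A path labeled $u_i$ leads from the common initial state to $c_{i,0}$.
- From each $c_{i,a}$, a path labeled $x_i$ leads to a state with a cycle labeled $y_i$.
- If $a<n$, a path labeled $z_i$ leads from that state to $c_{i,a+1}$.

These edges are *permanent*. The chains have at most $bn$ states in total, for a constant $b$. Each junction has exactly one entering and one leaving edge.

Add states $w_1,\dots,w_s$. For $j\in[s]$, $i\in[k]$, and $a\in[n]$, add two *optional* edges:

- $\mathit{in}(j,i,a)$ is a copy of the edge entering $c_{i,a}$, with its target changed to $w_j$;
- $\mathit{out}(j,i,a)$ is a copy of the edge leaving $c_{i,a}$, with its source changed to $w_j$.

To avoid dead ends, also give $w_j$ a permanent copy of $\mathit{out}(j,1,n)$. A run that takes this edge waits in $y_1$ forever.

An input letter is a set of optional edges. It enables these edges and all permanent ones. By SYNC and the normalization, all edges entering a state have the same output.

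*A word in the preimage.* For an assignment $\alpha:[s]\times[k]\to[n]$, let the letter $\mathit{In}_\alpha$ consist of all edges $\mathit{in}(j,i,\alpha(j,i))$. Define $\mathit{Out}_\alpha$ likewise. Choose a sequence $\alpha_1,\alpha_2,\dots$ in which every assignment occurs infinitely often, and put $T_h=\ell+2Lh$. Let $\lambda$ have the letter $\mathit{In}_{\alpha_h}$ at position $T_h-1$, the letter $\mathit{Out}_{\alpha_h}$ at position $T_h$, and $\emptyset$ elsewhere.

Consider an infinite run on $\lambda$. If it eventually stays on one of the cycles labeled $y_i$, its label sequence lies in $E$ by WAIT. Otherwise it completes infinitely many petals. If two consecutive completed petals lie in the same chain, the second is the successor of the first in that chain. This also holds across $w_j$, because entry and exit use the same assignment. The chains are finite, so the run changes chains infinitely often, and MIX applies. Hence $\lambda\in\mathrm{Pre}(\mathcal A,E)$.

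*The bound.* Suppose that a Muller automaton for the preimage has fewer than $n^{ks}$ states, and fix an accepting run on $\lambda$. For each $\alpha$, choose a state $q_\alpha$ that this run occupies at infinitely many times $T_h$ with $\alpha_h=\alpha$. Then $q_\alpha=q_\beta$ for some $\alpha\ne\beta$. By symmetry, assume that $\alpha(j,i)<\beta(j,i)$ for some $j,i$.

Choose such a time $T$ for $\alpha$ and a later one $T'$ for $\beta$, so that the transitions taken between them are exactly those taken infinitely often. The automaton accepts
$$\lambda'=\lambda_0\cdots\lambda_{T-1}\,(\lambda_T\cdots\lambda_{T'-1})^\omega.$$
At each time $T+h(T'-T)$ with $h\geq1$, the preceding letter of $\lambda'$ is $\mathit{In}_\beta$ and the next letter is $\mathit{Out}_\alpha$. All these times are congruent to $\ell$ modulo $|y_i|$.

On $\lambda'$, the transducer can follow chain $i$ and enter $w_j$ in place of $c_{i,\beta(j,i)}$. By waiting on a cycle, it can arrive at one of these times. It then leaves as if from the earlier junction $c_{i,\alpha(j,i)}$, follows the chain again, and repeats this forever. The label sequence lies in $u_iP_i^\omega$. By STAY, $\lambda'$ is not in the preimage, a contradiction.

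Finally, take $n=\lfloor m/\log m\rfloor$ and $s=m-bn$. Since $n^n\le2^m$, we have $n^{ks}\ge2^{-kbm}n^{km}$, which gives the stated bound. ∎

Lemma 2 proves Theorem 2(2). For causes, we turn the transducer into a system.

*Proof of Theorem 1(2).* Take the transducer for $k=\gamma$, and label each state with the output of its entering edges. The inputs are those in $I_E$ together with one new input for each optional edge. On input $A$, the system may take any edge that is permanent or belongs to $A$, provided that its label agrees with $A$ on $I_E$. Every state has a permanent leaving edge, so the system cannot block if $I_E=\emptyset$.

Let $\pi=u_1x_1y_1^\omega$, with all new inputs false. For an input word $\mu$ of the transducer, let $\rho_\mu$ set the new inputs according to $\mu$ and differ from $\pi$ on every input of $I_E$ at every position. The traces $\sigma\le_\pi\rho_\mu$ project exactly to the label sequences of the runs on $\mu$. Hence $\rho_\mu\in C$ iff $\mu\in\mathrm{Pre}(\mathcal A,E)$, and in particular $C\neq\emptyset$. By a product with the lasso, a Muller automaton of size $N$ for $C$ yields one of size $|\pi|N$ for the preimage. Lemma 2 completes the proof. ∎

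### B. Upper Bounds

We write $\gamma=\gamma(E)$ throughout this subsection.

#### 1) Saturated graphs

A *type* is a set $\tau=\{[u]\mid u\in U\}$, where $U$ is a nonempty set of words of the same positive length whose last letters have the same output. A class $g\in S$ is

- *bad for $\tau$* if $rg^\omega\cap E=\emptyset$ for some $r\in\tau$;
- *patient for $\tau$* if $g=g'eg''$ for some $g',e,g''\in S$ with $ee=e$ such that $rg'e^\omega\subseteq E$ for all $r\in\tau$.

Thus a patient class contains a loop in which it is safe to wait forever.

A *graph* $G$ has countably many vertices, each with a type $\tau(v)$. Its edges are triples $(v,g,w)$ with $g\in S$ and $\tau(v)g\subseteq\tau(w)$. Such a triple is *patient* if $g$ is patient for $\tau(v)$. We write $G(v,w)$ for the set of labels of edges from $v$ to $w$. Walks are nonempty, and the label of a walk is the product of its edge labels. A closed walk is *bad* if its label is bad for the type of its first vertex.

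**Definition 4.** A graph is *sound* if it has no bad closed walk. A sound graph is *full* if adding any missing patient edge destroys soundness. A full graph is *saturated* if all its edges are patient.

The *product* $G\times B$ has a node $(v,p)$ whenever $B$ reaches $p$ from an initial state on a word whose class is in $\tau(v)$. It has an edge from $(v,p)$ to $(w,q)$ if some $g\in G(v,w)$ admits a run from $p$ to $q$. The edge is *accepting* if such a run can take an accepting transition. We use three observations.

- **(O1)** Every rotation of a bad closed walk is bad. Indeed, $r(gh)^\omega$ and $(rg)(hg)^\omega$ have a word in common.
- **(O2)** If a walk contains a patient edge, its label is patient for the type of its first vertex. The other labels are absorbed into $g'$ and $g''$.
- **(O3)** $G$ is sound iff no cycle of $G\times B$ contains an accepting edge. Such a cycle projects to a bad closed walk. Conversely, an accepting run of $B$ along the repetitions of a bad closed walk yields such a cycle, by the pigeonhole principle.

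**Lemma 3.**

1. *Every sound graph can be made full by adding patient edges.*
2. *In a full graph $G$, if a walk from $v$ to $w$ contains a patient edge, then its label belongs to $G(v,w)$.*
3. *Let $G$ be full, and let $X$ be a set of vertices such that every walk with both ends in $X$ contains a patient edge. Then $X$ induces a saturated subgraph. In particular, induced subgraphs of saturated graphs are saturated.*
4. *Let $G$ be saturated, and let $(v,g,w)$ be a missing patient edge with $v\ne w$. Then there are $l\geq1$ and $h_1,\dots,h_l\in G(w,v)$ such that $gh_1\cdots gh_l$ is bad for $\tau(v)$ and $h_1g\cdots h_lg$ is bad for $\tau(w)$.*

*Proof.* 1) Enumerate the patient edges and add each one that preserves soundness. The limit is sound because walks are finite.

2) By (O2), the label defines a patient edge. Adding it preserves soundness, because each use of it can be replaced by the walk.

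3) The induced subgraph is sound and has only patient edges. Add to $G$ a missing patient edge $(v,g,w)$ with $v,w\in X$. This creates a bad closed walk, which by (O1) we may start with the new edge. By 2), each maximal nonempty segment that avoids the new edge can be contracted to one edge from $w$ to $v$. The resulting bad closed walk stays in $X$.

4) Use the contracted walk from 3). Since $v\ne w$, each use of the new edge is followed by a nonempty segment. The second product is a rotation of the first. ∎

The next lemma is the only place where flowers enter the upper bound.

**Lemma 4.** *Let $g_1,\dots,g_k$ be patient and bad for a type $\tau$, with $\tau g_i\subseteq\tau$. Suppose that no product of these classes that uses at least two different indices is bad for $\tau$. Then $k\le\gamma$.*

*Proof.* Write $g_i=g_i'e_ig_i''$ as in the definition of patience. Choose words $x_i',y_i,z_i$ with these three classes, and put $x_i=x_i'y_i$. Every word of $P_i$ then has class $g_i$. From a set of words defining $\tau$, choose $u_i$ with $[u_i]g_i^\omega\cap E=\emptyset$.

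This choice gives STAY. The $u_i$ have equal length, and $\tau g_i\subseteq\tau$ forces $z_i$ to end with the common output of $\tau$. This gives SYNC. All words of $UP^*$ have their class in $\tau$, so patience gives WAIT.

For MIX, consider a word $up_1p_2\cdots$ with $u\in U$ and $p_j\in P_{i_j}$, where the indices are not eventually constant. By Ramsey's theorem, there are $j_0<j_1<\cdots$ such that all factors $p_{j_a+1}\cdots p_{j_b}$ with $a<b$ have the same class $g$. One of these factors uses two different indices, so $g$ is not bad for $\tau$. Since $[up_1\cdots p_{j_0}]\in\tau$, the word lies in $E$. ∎

#### 2) An order-invariant graph

A *point* over a linear order consists of a tag in $\{0,1\}$, a type, and one coordinate from the order for each state in $Q$. The *pattern* of an ordered pair of points records their tags, their types, and all comparisons among their $2d$ coordinates. Let $\mathbb L=\mathbb N\times\mathbb Q$, ordered lexicographically.

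**Lemma 5.** *There is a saturated graph $\mathcal U$ on the points over $\mathbb L$ with the following properties.*

1. *The set $\mathcal U(v,w)$ depends only on the pattern of $(v,w)$.*
2. *Every finite sound graph with only patient edges has a map into $\mathcal U$ that preserves types and labeled edges. The tags of the images can be prescribed.*

*Proof.* We first define a graph $\mathcal U_0$ on the points over $\mathbb N$. Write $v_p$ for the coordinate of $v$ at $p\in Q$. A patient edge $(v,g,w)$ belongs to $\mathcal U_0$ if the following holds for every product node $(v,p)$ and every $q$ such that $g$ admits a run from $p$ to $q$:
$$v_p\ge w_q,\quad\text{with }v_p>w_q\text{ if such a run can take an accepting transition.}\tag{1}$$
By (O3), $\mathcal U_0$ is sound. Extend it to a saturated graph $\mathcal U_1$.

Color each $2d$-element subset of $\mathbb N$ by the subgraph that $\mathcal U_1$ induces on the points over that subset, identifying the subset with $[2d]$ in increasing order. There are finitely many colors, so Ramsey's theorem gives an infinite homogeneous set $N\subseteq\mathbb N$.

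Over $N$, edges depend only on patterns. To see this, take two pairs with the same pattern and pad each coordinate set with larger elements of $N$ to size $2d$. The increasing bijection between the padded sets maps one pair to the other.

Define $\mathcal U$ over $\mathbb L$ by the same rule on patterns. Every finite induced subgraph of $\mathcal U$ is isomorphic to an induced subgraph of $\mathcal U_1$, and is therefore saturated. It follows that $\mathcal U$ is saturated. It also contains every patient edge that satisfies (1).

For 2), let $G$ be the given graph. Give $v$, as its coordinate at $p$, the largest number of accepting edges on a path of $G\times B$ from $(v,p)$. Use $0$ if $(v,p)$ is not a node. These numbers are finite by (O3), and every edge of $G$ satisfies (1). Now embed $\mathbb N$ into $\mathbb L$. Condition (1) ignores tags. ∎

#### 3) Counting

The *view* of a point $w$ on a point $a$ is the pair $(\mathcal U(a,w),\mathcal U(w,a))$. Its view on a set $A$ is the tuple of its views on the members of $A$. Counting patterns shows that there are $O((|A|+1)^d)$ views. The central step replaces $d$ by $\gamma$.

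**Lemma 6.** *Let $A$ be a set of $n$ points with tag $0$. The points with tag $1$ have $O((n+1)^\gamma)$ different views on $A$.*

*Proof.* Views depend only on patterns. We may therefore assume that the distinct coordinates occurring in $A$ are $(1,0),(2,0),\dots$. Call $j$ the *site* of a coordinate $(j,t)\in\mathbb L$.

Fix a view. Among the points with tag $1$ that have this view, choose $w$ so that the sum of the sites of its coordinates is minimal. Let $\tau$ be its type and $J$ the set of its nonzero sites.

For $\theta\in\mathbb Q^J$, the shift $(j,t)\mapsto(j,t+\theta_j)$ on the sites in $J$ is an order automorphism of $\mathbb L$. Let $w_\theta$ be the image of $w$. For $a\in A$, let $K(a)$ be the set of sites $j\in J$ on which the view of $w_\theta$ on $a$ depends. That is, $j\in K(a)$ if two vectors that differ only at $j$ give different views on $a$. Then:

- vectors that agree on $K(a)$ give the same view on $a$;
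- if $j\in K(a)$, then $(j,0)$ is a coordinate of $a$.

*Claim 1: The sets $K(a)$ cover $J$.*

Suppose that $j\in J$ lies in none of them. We can shift the coordinates of $w$ at site $j$ below $(j,0)$ without changing the view on $A$. Then we move them, keeping their order, to site $j-1$. We place them above $(j-1,0)$ and above the coordinates of $w$ already at that site. This second move preserves the pattern with every point of $A$. The sum of the sites has decreased, a contradiction.

Choose $a_1,\dots,a_k\in A$ such that the sets $K(a_i)$ form an inclusion-minimal cover of $J$.

*Claim 2: $k\le\gamma$.*

By minimality, each $K(a_i)$ contains a site $j_i$ that lies in no other set of the cover. Let $Z\subseteq\mathbb Q^J$ be the space of vectors that vanish outside $\{j_1,\dots,j_k\}$.

Fix $i$. Choose $\theta,\theta'$ that differ only at $j_i$ and give different views on $a_i$. After exchanging them if necessary, there is a class
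$$g\in\mathcal U(a_i,w_{\theta'})\setminus\mathcal U(a_i,w_\theta)\quad\text{or}\quad g\in\mathcal U(w_\theta,a_i)\setminus\mathcal U(w_{\theta'},a_i).$$
The missing edge is patient, because $w_\theta$ and $w_{\theta'}$ have the same type. Its endpoints are distinct, because their tags differ. In both cases, Lemma 3(4) provides classes
$$b_1,\dots,b_l\in\mathcal U(w_\theta,a_i)\cdot\mathcal U(a_i,w_{\theta'})$$
whose product $g_i=b_1\cdots b_l$ is bad for $\tau$. Put $\varepsilon=\theta'_{j_i}-\theta_{j_i}$.

Let $\eta,\eta'\in Z$ satisfy $\eta'_{j_i}-\eta_{j_i}=\varepsilon$, and put $\theta''=\theta+\eta'-\eta$. The vector $\theta''$ agrees with $\theta'$ on $K(a_i)$, since this set contains none of the other chosen sites. So $w_{\theta''}$ and $w_{\theta'}$ have the same view on $a_i$. By Lemma 3(2), all of $b_1,\dots,b_l$ belong to $\mathcal U(w_\theta,w_{\theta''})$. Shifting both points by $\eta-\theta$ preserves their pattern, so these classes also belong to $\mathcal U(w_\eta,w_{\eta'})$. Composing $l$ such edges and putting $\delta_i=l\varepsilon$, we obtain
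$$g_i\in\mathcal U(w_\eta,w_{\eta'})\quad\text{for all }\eta,\eta'\in Z\text{ with }\eta'_{j_i}-\eta_{j_i}=\delta_i.\tag{2}$$
In particular, $g_i$ is patient for $\tau$, and $\tau g_i\subseteq\tau$.

By (2), a step labeled $g_i$ can move site $j_i$ by $\delta_i$ while moving the other chosen sites arbitrarily. Consider a product $g_{i_1}\cdots g_{i_s}$ that uses at least two different indices. For each chosen site, at least one of the $s$ steps is free to move it. We can therefore choose the displacements so that they sum to zero. The product then labels a closed walk at $w$. Since $\mathcal U$ is sound, it is not bad for $\tau$. Lemma 4 proves Claim 2.

Thus every nonzero site of $w$ is a site of one of at most $\gamma$ points of $A$. There are at most $(n+1)^\gamma$ choices for these points, and then at most $(\gamma d+1)^d$ choices for the sites of the coordinates of $w$. The view is determined by these sites, the type of $w$, the order among its coordinates, and the signs of their second components. The last three items have boundedly many values. ∎

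**Lemma 7.** *There are at most $2^{O(m)}(m!)^\gamma$ saturated graphs on a given set of $m$ vertices.*

*Proof.* Induced subgraphs of saturated graphs are saturated. So it suffices to show that a saturated graph $G$ with $n$ vertices has $O((n+1)^\gamma)$ saturated extensions by one vertex.

Let $G_1,\dots,G_s$ be these extensions. Give them distinct new vertices $w_1,\dots,w_s$ and take their union. This union is sound. A closed walk that avoids $G$ stays at a single $w_j$. Any other closed walk can be rotated to start in $G$. Each excursion out of $G$ then lies in one $G_j$, and it contracts to an edge of $G$ by Lemma 3(2).

By Lemma 5, the union has a map $f$ into $\mathcal U$ that gives tag $0$ to the vertices of $G$ and tag $1$ to the $w_j$. On the vertices of $G_j$, consider the graph with edge sets $\mathcal U(f(v),f(w))$. It is sound, has only patient edges, and contains $G_j$. Hence it equals $G_j$.

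So $G_j$ is determined by the type of $w_j$, its self-loops, and the view of $f(w_j)$ on the image of $G$. Lemma 6 bounds the number of possibilities. ∎

#### 4) Rankings

Let $\mathcal A$ be a transducer with state set $V$, where $|V|=m$. The *run graph* on a word $\lambda$ has a node $(v,t,p)$ if some run of $\mathcal A$ reaches $v$ after $t$ letters with a label sequence on which $B$ can reach $p$. Its edges follow the transitions of both automata. We have $\lambda\in\mathrm{Pre}(\mathcal A,E)$ iff no path of the run graph takes infinitely many accepting transitions of $B$.

Following Kupferman and Vardi [13], we certify this by a ranking. A *ranking from time $t_0$* assigns natural numbers to the nodes with $t\ge t_0$ such that:

- **(R1)** ranks do not increase along edges;
- **(R2)** no accepting edge joins two nodes of the same odd rank;
- **(R3)** every infinite path visits odd ranks infinitely often.

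If a ranking exists, every infinite path eventually has a constant odd rank, so $\lambda\in\mathrm{Pre}(\mathcal A,E)$. The *level* of a ranking at time $t$ is a partial function on $V\times Q$. We show that a small set of levels suffices.

Let $G$ be a saturated graph on a subset of $V$, and let $X$ be a set of nodes of $G\times B$. For a node $\xi$, let $D(\xi)$ be the number of strongly connected components of $G\times B$ that meet $X$ and are reachable from $\xi$, possibly by an empty path. Define
$$\mathrm{rk}_{G,X}(\xi)=\begin{cases}2D(\xi)-1&\text{if }\xi\in X,\\2D(\xi)&\text{otherwise.}\end{cases}$$
Let $\mathcal R$ be the set of all these functions. By Lemma 7, $|\mathcal R|\le2^{O(m)}m^{\gamma m}$.

**Lemma 8.** *Every $\lambda\in\mathrm{Pre}(\mathcal A,E)$ has a ranking from some time $t_0\geq1$ whose levels all belong to $\mathcal R$.*

*Proof.* Let $H_0$ be the graph whose vertices are the pairs $(v,t)$ with $t\ge1$ that $\mathcal A$ reaches on $\lambda$. The type of $(v,t)$ is the set of classes of the label sequences leading to it. This is a type, because these sequences have length $t$ and end with the same output. The edges are the transitions of $\mathcal A$, labeled with the classes of their labels. Then $H_0\times B$ is the run graph from time $1$.

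*Adding edges.* By Ramsey's theorem, there are *cut times* $1\le t_0<t_1<\cdots$ with two properties:

- the reachable states and their types are the same at all cut times;
- the set $M(v,v')$ of labels of walks from $(v,t_i)$ to $(v',t_j)$ is the same for all $i<j$.

It follows that $M(v,v')M(v',v'')\subseteq M(v,v'')$. Moreover,
$$rg^\omega\subseteq E\quad\text{for all }r\in\tau(v,t_0)\text{ and }g\in M(v,v),\tag{3}$$
because $rg^\omega$ contains the label sequence of a run on $\lambda$.

For every idempotent $e\in M(v,v)$ and all $i,j$, add an edge labeled $e$ from $(v,t_i)$ to $(v,t_j)$. These edges respect types. They are patient by (3), since $e=eee$.

The resulting graph is sound. A closed walk must use an added edge, so we can rotate it to start at some $(v,t_i)$. Split it at every visit to a cut time. Each piece has its label in the corresponding entry of $M$. Hence the whole label lies in $M(v,v)$, and (3) applies.

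Extend this graph to a full graph $H$ by adding patient edges. The edges of $H_0$ increase time, so every walk between vertices at the same time contains a patient edge. By Lemma 3(3), the vertices at time $t$ induce a saturated graph $G_t$. By Lemma 3(2), reachability between nodes at time $t$ is the same in $H\times B$ as in $G_t\times B$.

*Threads.* Suppose that $(v,t_0,p)$ is a node, and that an idempotent $e\in M(v,v)$ admits a run from $p$ to $p$. The added edges put all nodes $(v,t_i,p)$ into one strongly connected component of $H\times B$. Call the components obtained in this way *threads*.

Every thread has a node at every time $t\ge t_0$. Indeed, take a walk of $H_0$ with label $e$ from $(v,t_0)$ to some $(v,t_j)$ with $t_j>t$, together with a run from $p$ to $p$ along it. All nodes on this path belong to the thread.

*The ranking.* For $t\geq t_0$, let $X_t$ be the set of nodes at time $t$ that lie in threads. Use the level $\mathrm{rk}_{G_t,X_t}$. By the two facts just shown, $D(\xi)$ is the number of threads reachable from $\xi$ in $H\times B$.

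Consider an edge from $\xi$ to $\xi'$ in the run graph. Every thread reachable from $\xi'$ is reachable from $\xi$, so $D(\xi')\le D(\xi)$. If equality holds and $\xi$ lies in a thread, then $\xi'$ reaches this thread and therefore lies in it. This proves (R1). It also shows that an edge between equal odd ranks stays inside a thread. By (O3), such an edge is not accepting, which proves (R2).

For (R3), take an infinite path of the run graph. It is at the same pair $(v,p)$ at infinitely many cut times. By Ramsey's theorem, we can thin out these times so that the labels of all segments between them have the same class $e$. This class is idempotent, belongs to $M(v,v)$, and admits a run from $p$ to $p$. So the path is in a thread at all these times. ∎

*Proof of Theorems 1(1) and 2(1).* We build an NBW for $\mathrm{Pre}(\mathcal A,E)$. It first tracks the current set of nodes of the run graph, which is a subset of $V\times Q$. At some time it starts guessing levels from $\mathcal R$. From then on it checks (R1) and (R2), and it checks that the domain of each level is the current set of nodes.

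For (R3) it keeps a breakpoint set $Y\subseteq V\times Q$, as in [17]. If $Y=\emptyset$, the next value is the set of all nodes of even rank. Otherwise it is the set of successors of $Y$ that have even rank. The accepting states are those of the second phase with $Y=\emptyset$. By König's lemma, they are visited infinitely often iff (R3) holds.

Every accepted word has a ranking and therefore lies in the preimage. Lemma 8 gives the converse. The NBW has at most $2^{dm}(1+|\mathcal R|)\le2^{O(m)}m^{\gamma m}$ states. This proves Theorem 2(1), and Lemma 1 yields Theorem 1(1). ∎

### C. Both Bounds Are Attained

The two bounds in Theorem 1 differ by a factor of $(\log m)^{O(m)}$. This difference cannot be removed from a statement that depends only on $\gamma$.

**Proposition 2.** *For some effect with $\gamma=1$, the upper bound of Theorem 1 is attained up to a factor of $2^{O(m)}$. For some effect with $\gamma=2$, every cause on a lasso $\pi$ in an $m$-state system has an NBW of size at most $|\pi|\cdot2^{O(m)}(m/\log m)^{2m}$.*

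*Proof.* The effect $\Diamond\Box\neg o$ has exponent $1$: it is not a recurrence property, and mixing two violating loops violates it. For this effect, [6] reduces complementation of an NBW with $m-1$ states to cause synthesis in a system with $m$ states. Michel's lower bound [16] then gives $\Omega((m-O(1))!)=2^{-O(m)}m^m$ states.

For the second claim, let $\Gamma=\{a_1,b_1,a_2,b_2\}$ be the valuations of two inputs. Let $E=E_1\cap E_2$, where:

- $E_1$ is the complement of $(b_1^*a_1)^\omega\cup(b_2^*a_2)^\omega$;
- $E_2$ says that $b_i$ never directly follows a letter with the other index.

The words $u_i=x_i=z_i=a_i$ and $y_i=b_i$ form a $2$-flower for $E$. The safety property $E_2$ has exponent $0$, so its universal preimages have NBWs of size $2^{O(m)}$.

For $E_1$, let $B$ have two initial states $q_1,q_2$, where $q_i$ loops on $b_i$ and has an accepting loop on $a_i$. Take $\lambda\in\mathrm{Pre}(\mathcal A,E)$ and apply the proof of Lemma 8 to $E_1$. Suppose that there are $n$ threads.

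A thread has no accepting edge. So at each time $t\geq t_0$ it contains a node $(v,t,q_i)$ from which an infinite path labeled $b_i^\omega$ starts. By $E_2$, the node $(v,t,q_{3-i})$ does not exist. Hence each level is defined on at most $2m-n$ nodes and has values at most $2n$. The number of such levels is at most
$$4^m\sum_{n=0}^{m}(2n+1)^{2m-n}.$$
Put $n_0=m/\log m$, and let $m$ be large. A term with $n\le n_0$ is at most $(3n_0)^{2m}$. For $n=yn_0$ with $y\ge1$, we have $2n+1\ge\sqrt m$, so the term is at most $(3n_0)^{2m}(y^22^{-y/2})^m$. Since $y^22^{-y/2}$ is bounded, there are at most $2^{O(m)}n_0^{2m}$ levels.

Restrict the NBW for $\mathrm{Pre}(\mathcal A,E_1)$ to these levels and intersect it with the NBW for $\mathrm{Pre}(\mathcal A,E_2)$. The result recognizes $\mathrm{Pre}(\mathcal A,E)$, and Lemma 1 gives the stated size. Theorem 1(2) now implies that $\gamma(E)$ is exactly $2$. ∎

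## VI. Related Work

*Methodology.* The rankings are those of Kupferman and Vardi [13], and the breakpoint construction is due to Miyano and Hayashi [17]. Threads that meet every level play the role of the tight rankings of [11]. The cut-and-repeat step in Lemma 2 follows Michel [16] and, for arbitrary acceptance conditions, Yan [22]. Colcombet and Fijalkow [8] use saturation of graphs in the study of parity games. Obtaining order invariance from Ramsey's theorem is the method of canonical functions, which Mottet and Pinsker [18] apply to cores of infinite structures.

Lemma 6 was inspired by the theorem of Basit and Tran [2] that shatter functions of semilinear set systems have integer degree. Our proof does not use that theorem, and it bounds the degree by a pattern in the language. The word "flower" is borrowed from Niwiński and Walukiewicz [19], who use a different pattern to characterize the parity index.

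*Causality.* Temporal causality was introduced by Coenen et al. [7], and Finkbeiner et al. [10] gave the general synthesis algorithm. The closest work is [6], which introduces universal preimages in this setting, reduces complementation to cause synthesis, and proves bounds for each temporal class. In particular, the upper bound for $\gamma=0$ is already given there.

*Complementation.* Bounds much finer than the leading exponent are known for Büchi, generalized Büchi, and parity automata [12], [20]–[22]. Rabin and Streett automata are treated in [4], [5], [12]. These works also track the dependence on the size of the condition, which we do not. For Emerson–Lei automata with $c$ colors, Havlena, Lengál, and Šmahlíková [12] prove the upper bound $O(m^{2^c}(0.76\,mc)^{m2^c})$, which is also the general bound listed in [1]. For fixed $c$, Corollary 1 replaces the exponent $2^c$ by the optimal one, separately for each condition. In this respect it resembles the theorem of Dziembowski, Jurdziński, and Walukiewicz [9], which determines the memory needed in games for each Muller condition.

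## VII. Summary & Conclusion

We have determined how the worst-case size of causes grows with the system, for each fixed ω-regular effect under the subset similarity relation and with unrestricted inputs.

1. The growth is $m^{(\gamma+o(1))m}$, where $\gamma$ is the computable maximum number of petals in a flower. For $\gamma\geq1$, acceptance conditions richer than Büchi do not lower this exponent.
2. The exponent vanishes exactly on recurrence properties, and it is unbounded on persistence properties.
3. The same invariant gives the exponent of complementation for every fixed ω-regular acceptance condition, with an explicit formula for Emerson–Lei conditions.

Our lower bound uses an input alphabet that grows with the system, so the exponent over a fixed alphabet remains open. We also do not know whether deterministic Muller automata can always achieve the exponent $\gamma$.

## References

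[1] O. Alexaj, V. Havlena, O. Lengál, Y. Li, and N. Mazzocchi, "Complementing Emerson-Lei elevator automata," arXiv:2606.26768, 2026.

[2] A. Basit and C.-M. Tran, "On the shatter function of semilinear set systems," arXiv:2501.10032, 2025.

[3] J. R. Büchi, "On a decision method in restricted second order arithmetic," in *Logic, Methodology and Philosophy of Science*, 1962.

[4] Y. Cai and T. Zhang, "Tight upper bounds for Streett and parity complementation," in *CSL*, 2011.

[5] Y. Cai, T. Zhang, and H. Luo, "An improved lower bound for the complementation of Rabin automata," in *LICS*, 2009.

[6] M. Carelli, B. Finkbeiner, and J. Siber, "Closure and complexity of temporal causality," in *LICS*, 2025.

[7] N. Coenen, B. Finkbeiner, H. Frenkel, C. Hahn, N. Metzger, and J. Siber, "Temporal causality in reactive systems," in *ATVA*, 2022.

[8] T. Colcombet and N. Fijalkow, "Parity games and universal graphs," arXiv:1810.05106, 2018.

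[9] S. Dziembowski, M. Jurdziński, and I. Walukiewicz, "How much memory is needed to win infinite games?" in *LICS*, 1997.

[10] B. Finkbeiner, H. Frenkel, N. Metzger, and J. Siber, "Synthesis of temporal causality," in *CAV*, 2024.

[11] E. Friedgut, O. Kupferman, and M. Y. Vardi, "Büchi complementation made tighter," *Int. J. Found. Comput. Sci.*, vol. 17, no. 4, 2006.

[12] V. Havlena, O. Lengál, and B. Šmahlíková, "Complementation of Emerson-Lei automata," arXiv:2410.11644, 2024.

[13] O. Kupferman and M. Y. Vardi, "Weak alternating automata are not that weak," *ACM Trans. Comput. Log.*, vol. 2, no. 3, 2001.

[14] L. H. Landweber, "Decision problems for ω-automata," *Math. Systems Theory*, vol. 3, no. 4, 1969.

[15] Z. Manna and A. Pnueli, "A hierarchy of temporal properties," in *PODC*, 1990.

[16] M. Michel, "Complementation is more difficult with automata on infinite words," manuscript, CNET, Paris, 1988.

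[17] S. Miyano and T. Hayashi, "Alternating finite automata on ω-words," *Theor. Comput. Sci.*, vol. 32, 1984.

[18] A. Mottet and M. Pinsker, "Cores over Ramsey structures," *J. Symb. Log.*, vol. 86, no. 1, 2021.

[19] D. Niwiński and I. Walukiewicz, "Relating hierarchies of word and tree automata," in *STACS*, 1998.

[20] S. Schewe, "Büchi complementation made tight," in *STACS*, 2009.

[21] S. Schewe and T. Varghese, "Tight bounds for complementing parity automata," in *MFCS*, 2014.

[22] Q. Yan, "Lower bounds for complementation of ω-automata via the full automata technique," *Log. Methods Comput. Sci.*, vol. 4, no. 1, 2008.
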